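# The softmax dimension of fractional neural attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional neural attention (FNA) weights tokens by a power of their distance, and small FNA heads have been reported to match much wider Transformers. We ask how wide a softmax head must be to reproduce one FNA head when its queries and keys may be arbitrary nonlinear functions of the tokens. For contexts of length $n$, the answer is $\log^3 n$, up to a factor $\log\log n$. This holds for every fractional order $1\le\alpha<2$, even for one-dimensional tokens, whereas the Gaussian case $\alpha=2$ costs one extra coordinate. We also determine the dependence on token dimension and accuracy up to logarithms. Averaging the error over rows removes the dependence on $n$, while untying queries and keys makes the required dimension infinite for three tokens. Layers with several heads and a Lipschitz readout still need a total width that grows as a power of $\log n$. In the opposite direction, FNA needs dimension $\Theta(\log n)$ to reproduce Gaussian attention.

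---

The head dimension of a Transformer [1] limits the attention patterns it can form, because it bounds the rank of the logit matrix [2]. This limit has been studied for sparse patterns [3,4] and for nearest-neighbor retrieval [5]. Distance-based attention with a Gaussian kernel [6] is subject to the same limit, since expanding the square turns it into a dot product.

Qu, Ly and Gong [7] replaced the Gaussian by a power law of order $\alpha$, obtaining fractional neural attention (FNA). In their experiments, one FNA head of dimension eight outperforms a six-layer Transformer on sentiment classification. Dot-product and Gaussian attention need larger embeddings to approach their best accuracy, and the value of $\alpha<2$ hardly matters. Their theory concerns the diffusion limit and the attention graph. It does not say whether the advantage in dimension survives when the softmax head is given better features, such as a preceding feed-forward block could compute.

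In this study, we allow the softmax head arbitrary tokenwise features and determine the dimension it needs to reproduce FNA on every context. In the main regime this dimension is $\varepsilon^{-2}(d+\log n)\log^2 n$ up to lower-order logarithms, where $d$ is the token dimension and $\varepsilon$ the error. The lower bound places no restriction on the size or numerical precision of the features.

We then examine which parts of the comparison matter: the choice of worst or average row, the use of several heads, and weight tying. Finally, we reverse the question and find that neither attention rule contains the other at any fixed dimension.

## Theoretical framework

We first recall FNA and then define the quantity to be computed.

### Fractional neural attention.

Let $d\ge1$, $\alpha\in[1,2)$ and $p=d+\alpha$. Write

$$
f(t)=p\log(1+t),\qquad f(z)=f(|z|),\qquad K(z)=e^{-f(z)}=(1+|z|)^{-p}.
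$$

With the tied orthogonal projections of [7], the FNA matrix of a context $x_1,\dots,x_n\in\mathbb R^d$ is

$$
A_{ij}=\frac{K(x_i-x_j)}{Z_i},\qquad Z_i=\sum_{l=1}^nK(x_i-x_l).
$$

The distance scale $\kappa$ of [7] has been set to one by rescaling the tokens, so our results hold for every $\kappa$. Local attention, the case $\alpha=2$, uses $e^{-|z|^2}$ in place of $K$.

### Softmax dimension.

A *softmax head of dimension $r$* is any pair of maps $\phi,\psi:\mathbb R^d\to\mathbb R^r$. Its attention matrix is

$$
B_{ij}=\frac{\exp\langle\phi(x_i),\psi(x_j)\rangle}{\sum_l\exp\langle\phi(x_i),\psi(x_l)\rangle}.
$$

The maps may depend on $n$ and on the desired accuracy, but not on the context. The error in row $i$ is

$$
\mathrm{err}_i=\tfrac12\sum_j|A_{ij}-B_{ij}|.
$$

It equals the largest discrepancy between the two attention outputs over all values in $[0,1]$.

Let $r_{\max}(n,\varepsilon)$ be the least dimension of a head with $\max_i\mathrm{err}_i\le\varepsilon$ on every context of length $n$. Define $r_{\mathrm{avg}}(n,\varepsilon)$ in the same way with the mean over $i$. For local attention both quantities are at most $d+1$, even at $\varepsilon=0$: take $\phi(x)=(2x,-1)$ and $\psi(y)=(y,|y|^2)$.

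Throughout, $L=\log n$. All proofs are given in "Methods".

## Mechanisms of the separation

We begin with a single head and the worst row, and then vary each of these choices.

### The cost of one head.

**Theorem 1 (Softmax dimension of FNA).** *There are absolute constants $c,C,n_0>0$ such that, for all $d\ge1$, $\alpha\in[1,2)$, $n\ge n_0$ and $n^{-1/50}\le\varepsilon\le1/10$,*

$$
\frac{c\,(d+L)\,L^2}{\varepsilon^2\log^5(L/\varepsilon)}\ \le\ r_{\max}(n,\varepsilon)\ \le\ \frac{C\,\big(L+d\log(dL/\varepsilon)\big)\,L^2}{\varepsilon^2}.
$$

*If $d$, $\alpha$ and any $\varepsilon\in(0,1)$ are fixed, then there are $c',C'>0$ such that, for large $n$,*

$$
c'\,\frac{\log^3n}{\log\log n}\ \le\ r_{\max}(n,\varepsilon)\ \le\ C'\log^3n .
$$

The power law has about $L$ relevant scales, so one might expect dimension $L$ to suffice. The cube arises as follows. Repeating a distant token can offset a logit deficit of order $L$, so the logits must be accurate to $O(\varepsilon)$ over a range of order $L$. This relative accuracy costs $L^2/\varepsilon^2$. Achieving it at $e^{\Omega(d+L)}$ locations simultaneously costs the remaining factor $d+L$.

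The second statement allows $\varepsilon$ arbitrarily close to one. A head of dimension $o(\log^3n/\log\log n)$ therefore has, on some context, a row whose overlap with the FNA row tends to zero. These contexts contain only two distinct tokens.

The head attaining the upper bound is tied local attention on lifted features. Theorem 1 thus also measures the gap between $\alpha<2$ and $\alpha=2$ within the family of [7].

### Average rows and high accuracy.

**Theorem 2.** *Fix $d$ and put $\beta=2d/(d+2)$. There are $c,C>0$, depending only on $d$, such that the following hold for all $\alpha\in[1,2)$, $n\ge2$ and $0<\varepsilon\le c$.*

*(a) We have $c\,\varepsilon^{-\beta}\le r_{\mathrm{avg}}(n,\varepsilon)\le C\varepsilon^{-\beta}\log^5(1/\varepsilon)$. One head attains the upper bound for all $n$.*

*(b) With $r_*=\min\{\varepsilon^{-2},(n^{1/p}/\varepsilon)^{\beta}\}$, we have $c\,r_*\le r_{\max}(n,\varepsilon)\le Cr_*\log^3(n/\varepsilon)$.*

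By (a), the dependence on context length comes from a small fraction of the rows. The cost of an average row is set by the cusp of $K$ at the origin, and its exponent does not involve $\alpha$. The fractional order enters an exponent only in (b), once $\varepsilon<n^{-d/(2p)}$.

### Several heads and a readout.

Give each token a value $v_j\in\{0,1\}$. A *softmax layer of size $(H,r,\Lambda)$* has $H$ heads of dimension $r$, whose features may depend on both $x$ and $v$. At position $i$, head $h$ returns

$$
o_h=\sum_jB^{(h)}_{ij}\,u_h(x_j,v_j),
$$

where $u_h$ is any map into the unit ball of a normed space. The layer outputs a number $\Psi(x_i,v_i;o_1,\dots,o_H)$. The readout $\Psi$ is arbitrary in $(x_i,v_i)$ and is $\Lambda$-Lipschitz in the head outputs for the norm $\max_h\|o_h\|$, with $\Lambda\ge1$. This covers the output projection, the residual connection and a feed-forward block.

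**Theorem 3.** *Fix $d$ and let $n$ be large. If a softmax layer of size $(H,r,\Lambda)$ is within $1/4$ of $\sum_jA_{ij}v_j$ at every position of every input of length $n$, then*

$$
H\,r^{3/2}\ \ge\ \frac{c\,\log n}{\log(2\Lambda)\,\log\log n},
$$

*where $c>0$ depends only on $d$.*

Suppose $\Lambda$ is polynomial in $\log n$. Then heads of bounded dimension must number $(\log n)^{1-o(1)}$. The least total width $Hr$ lies between $(\log n)^{2/3-o(1)}$ and $O(\log^3n)$.

### Untied projections.

Untied FNA has scores $K(W_Qx_i-W_Kx_j)$. A token's own key can then be far from its query, and there is no longer a largest relevant distance.

**Proposition 4.** *Let $W_Q\ne W_K$ be invertible, $n\ge3$ and $\varepsilon<1/4$. No softmax head of finite dimension reproduces untied FNA within $\varepsilon$ in every row of every context of length $n$.*

This includes the untied orthogonal setting of [7], on unbounded token space. Untied local attention still needs only $d+1$ coordinates.

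### The reverse direction.

An *FNA head of dimension $d'$* has scores $(1+|\phi(x_i)-\psi(x_j)|)^{-(d'+\alpha)}$ for arbitrary maps $\phi,\psi:\mathbb R^d\to\mathbb R^{d'}$.

**Proposition 5.** *Fix $d$, $\alpha$ and $0<\varepsilon\le1/10$. The least dimension of an FNA head that reproduces local attention on $\mathbb R^d$ within $\varepsilon$, in every row of every context of length $n$, is $\Theta(\log n)$.*

## Discussion

In fixed token dimension, softmax pays about $\log^3n$ coordinates to imitate FNA, and FNA pays $\log n$ to imitate a Gaussian softmax head. The first rate is the same for all $\alpha<2$ and collapses at $\alpha=2$. This agrees with the pattern of accuracies in [7], although a worst-case theorem says nothing directly about training.

Recent work on imitating softmax by kernel or low-rank attention [8,9] concerns the rank of the weights. Here the constraint falls on the logits. Entrywise low-rank approximation of function-generated matrices is studied in [10,11]. In particular, Budzinskiy [11] obtains rank $O(\varepsilon^{-2}\log N)$ for $N$ samples of a shift-invariant positive-definite kernel.

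Our upper bounds use random Fourier features [12], adapted to an unbounded kernel on an unbounded domain. Chi et al. [13] observed that sums of sinusoidal position features resemble a logarithmic decay. The stratified sampling in Theorem 2 follows [14,15]. For $d=1$ and a bounded interval, the exponent in that theorem is familiar from bilinear approximation [16].

The lower bound in Theorem 1 rests on Alon's theorem on perturbed identity matrices [17]. Mahabadi, Silwal and Wagner [18] apply that theorem to Gaussian kernel features, where separated points already give a matrix close to the identity. A logarithmic kernel does not decay, so we first apply a filter that keeps its singularity and removes its smooth part. The selection procedure in Theorem 3 is in the spirit of Hodges's extraction of orders from trees [19].

Two gaps remain. The factor $\log\log n$ in Theorem 1 is inherited from Alon's bound, and the exponent for layers with several heads is only located in $[2/3,3]$. We have also not treated deeper networks or positional encodings.

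## Methods

### Notation and cited results

Let $\sigma(t)=1/(1+e^{-t})$ and fix a unit vector $\mathbf e$. The function $f$ is increasing and concave with $f(0)=0$. Hence $f(st)\le sf(t)$ for $s\ge1$. We also use $f(t)\le pt$, $f(\sqrt t)\ge f(t)/2$ and $d+1\le p\le3d$.

Every nonzero real square matrix satisfies

$$
\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2,\tag{1}
$$

by Cauchy–Schwarz applied to its singular values.

**Alon's theorem** [17]. *If a real $N\times N$ matrix has unit diagonal and off-diagonal entries of modulus at most $\delta$, where $N^{-1/2}\le\delta<1/4$, then its rank is at least $c\log N/(\delta^2\log(1/\delta))$, with $c>0$ absolute.*

### Contexts with two distinct tokens

For a softmax head, set $g(x,y)=\langle\phi(x),\psi(y)-\psi(x)\rangle$. Consider $n-b$ copies of $x$ and $b$ copies of $y$, with $1\le b<n$. A copy of $x$ gives the copies of $y$ total weight

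$$
\sigma\big(t-f(x-y)\big)\ \text{ in }A,\qquad \sigma\big(t+g(x,y)\big)\ \text{ in }B,\qquad t=\log\frac b{n-b}.\tag{2}
$$

The available values of $t$ run from $-\log(n-1)$ to $\log(n-1)$, with gaps at most $2\log2$. Every point of $[0,L]$ is therefore within $\log2$ of one of them. Every closed interval of length $2$ in $[1-L,L-1]$ contains one.

**Lemma 1.** *Write $g=g(x,y)$ and $f=f(x-y)$.*

*(a) If the worst-row error is at most $\varepsilon\le1/10$, then $|g+f|\le6\varepsilon$ whenever $f\le L$.*

*(b) If it is at most a fixed $\varepsilon<1$ and $n$ is large, then $|g+f|\le C_\varepsilon$ whenever $f\le L/2$.*

*(c) If the average error is at most $\varepsilon\le c_d$, then $|g+f|\le C_d\,\varepsilon$ whenever $|x-y|\le1$.*

*Proof.* (a) Choose $|t-f|\le\log2$. The first weight in (2) lies in $[1/3,2/3]$ and the second is within $\varepsilon$ of it. On $[7/30,23/30]$ the derivative of $\sigma^{-1}$ is below $6$.

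(b) Fix $s$ with $\sigma(s)-\sigma(-s)>\varepsilon$. If $g+f\ge2s+2$, choose $t\in[f-s-2,f-s]$. The weights in (2) are then at most $\sigma(-s)$ and at least $\sigma(s)$, a contradiction. The other sign is symmetric.

(c) Take $b=\lfloor n/2\rfloor$. The copies of $x$ share the same error and make up at least half the rows, so this error is at most $2\varepsilon$. The first weight in (2) lies between a positive constant depending on $d$ and $1/2$. Conclude as in (a). ∎

### A filter for the singularity

**Lemma 2.** *For $a>0$ and an integer $k\ge2$, there is a finitely supported signed measure $\omega$ on $[-a,a]$, of total variation one and annihilating polynomials of degree below $k$, with the following properties.*

*(a) The number $E=\int f(|t|)\,\omega(dt)$ satisfies $f(a)/(8k^2)\le E\le f(a)$. If $a\ge4k^2$, then $E\ge f(a)/8$.*

*(b) For $|z|\ge4a$, we have $\big|\int f(z+t\mathbf e)\,\omega(dt)\big|\le6f(z)\,(2a/|z|)^k$.*

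*Proof.* Let $E$ be the error of best uniform approximation of $f(|t|)$ on $[-a,a]$ by polynomials of degree below $k$. By the duality theorem for best approximation [20], a measure $\omega$ as described, supported on at most $k+1$ points, attains $\int f(|t|)\,\omega(dt)=E$.

(a) Approximation by a constant gives $E\le f(a)/2$. The best approximant can be taken even, say $Q(t^2)$ with $\deg Q<k/2$. Then $|Q|\le\frac32f(a)$ on $[0,a^2]$, and Markov's inequality [20] gives $|Q'|\le k^2f(a)/a^2$ there. Comparing the values at $t$ and $0$,

$$
f(t)\le2E+k^2f(a)\,t^2/a^2\qquad(0\le t\le a).
$$

At $t=a/(2k^2)$ the left side is at least $f(a)/(2k^2)$, which gives the first lower bound. At $t=\sqrt a$ it is at least $f(a)/2$, which gives the second.

(b) Factor $|z+t\mathbf e|^2=(t-\zeta)(t-\bar\zeta)$, where $|\zeta|=|z|$. The function

$$
w(t)=|z|\sqrt{1-t/\zeta}\,\sqrt{1-t/\bar\zeta}
$$

extends $|z+t\mathbf e|$ analytically to the disc $|t|\le|z|/2$. There $\operatorname{Re}w>0$ and $|w|\le\frac32|z|$. Integrating $1/(1+u)$ along the segment from $0$ to $w$ gives

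$$
p\,|\log(1+w)|\le\sqrt2\,p\log(1+|w|)\le3f(z).
$$

By Cauchy's estimates, the Taylor terms of degree at least $k$ contribute at most $3f(z)\sum_{j\ge k}(2a/|z|)^j$ on $[-a,a]$. This is at most $6f(z)(2a/|z|)^k$. The lower terms are annihilated by $\omega$. ∎

### Lower bounds for one head

Suppose that $|g+f|\le\eta$ for all pairs at distance at most $R$. Let $a\le R/32$, and let $x_1,\dots,x_N$ be $4a$-separated points in the ball of radius $R/4$. Define

$$
M_{ij}=-\int g(x_i,x_j+t\mathbf e)\,\omega(dt)=-\Big\langle\phi(x_i),\int\psi(x_j+t\mathbf e)\,\omega(dt)\Big\rangle .
$$

The second equality holds because $\omega$ annihilates constants. Thus $\operatorname{rank}M\le r$. All distances involved are at most $R$, so Lemma 2 gives

$$
|M_{ii}-E|\le\eta,\qquad |M_{ij}|\le6f(x_i-x_j)\Big(\frac{2a}{|x_i-x_j|}\Big)^k+\eta\quad(i\ne j).\tag{3}
$$

**Proof of the lower bounds in Theorem 1.** Define $R$ by $f(R)=L/2$, and take $\eta=6\varepsilon$ from Lemma 1(a). Set

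$$
a=\tfrac1{32}\min\{R,\sqrt R\},\qquad k=\lceil\log_2(L/\eta)\rceil .
$$

Then $f(a)\ge f(R)/64=L/128$. Choose the separated set to be maximal. Comparing volumes gives $N\ge(R/16a)^d=(2\max\{1,\sqrt R\})^d$, and hence

$$
\log N\ge\tfrac d2\log2+\tfrac d2\log(1+R)\ge(d+L)/12 .
$$

By (3), the off-diagonal entries have modulus at most $3L2^{-k}+\eta\le4\eta$. For $n\ge n_0$, the diagonal entries are at least

$$
\frac{L}{1024k^2}-\eta\ge\frac L{2048k^2}.
$$

Divide each row by its diagonal entry and put $\delta=2^{13}k^2\eta/L$. For $n\ge n_0$ and $\varepsilon\ge n^{-1/50}$, we have $N^{-1/2}\le n^{-1/24}\le\delta<1/4$ and $\log(1/\delta)\le k$. Alon's theorem yields

$$
r\ge c\,\frac{(d+L)L^2}{\eta^2k^5}.
$$

For fixed $d$ and $\varepsilon<1$, take $\eta=C_\varepsilon$ from Lemma 1(b). Now $a$ grows as a power of $n$, so $a\ge4k^2$ for large $n$. Lemma 2(a) allows $\delta=2^{13}\eta/L$, and we obtain $r\ge c'L^3/\log L$. ∎

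**Proof of the lower bounds in Theorem 2.** Constants here depend on $d$. By Lemma 1, we may take $\eta=C\varepsilon$, with $R=1$ in (a) and $R=n^{1/p}-1\ge cn^{1/p}$ in (b). Put $k=d+2$ and

$$
a=c_1\min\big\{1,(R^d\eta^2)^{1/(d+2)}\big\},
$$

with $c_1\le1$ small enough that $a\le R/32$. Use the points of $4a\mathbb Z^d$ in the ball of radius $R/4$, so that $N\ge c(R/a)^d$.

We have $ca\le E\le Ca$. Since $a\ge c\eta^{2/(d+2)}$, we also have $\eta\le E/2$ for small $\varepsilon$. If $x_i-x_j=4am$ with $m\ne0$, then (3) gives $|M_{ij}|\le Ca|m|^{-d-1}+\eta$. Therefore

$$
\operatorname{tr}M\ge cNa,\qquad\|M\|_F^2\le C(Na^2+N^2\eta^2).
$$

Inequality (1) now gives

$$
r\ge c\min\{N,a^2/\eta^2\}\ge c\min\{\eta^{-2},(R/\eta)^\beta\},
$$

which proves both bounds. ∎

### Upper bounds for one head

Consider functions of the form

$$
F(z)=w_0|z|^2+\sum_{l=1}^mw_l\big(1-\cos\langle\xi_l,z\rangle\big),\qquad w_l\ge0 .
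$$

Expanding the square and the cosines shows that the scores $e^{-F(x_i-x_j)}$ define a softmax head of dimension $2m+d+1$. Terms depending only on $x_i$ cancel on normalization. For nonzero nonnegative vectors $u,v$, we have $\big\|u/\|u\|_1-v/\|v\|_1\big\|_1\le2\|u-v\|_1/\|u\|_1$. Hence

$$
\mathrm{err}_i\le\frac1{Z_i}\sum_j\big|e^{-F}-K\big|(x_i-x_j),\qquad Z_i\ge1.\tag{4}
$$

The map $u\mapsto p\log(1+\sqrt u)$ is a composition of Bernstein functions. It vanishes at zero and grows sublinearly. Its Lévy–Khintchine representation [21] therefore supplies a positive measure $\nu$ on $(0,\infty)$ such that, for a standard Gaussian vector $\gamma$,

$$
f(z)=\int(1-e^{-s|z|^2})\,\nu(ds)=\int\mathbb E\big[1-\cos(\sqrt{2s}\,\langle\gamma,z\rangle)\big]\,\nu(ds).\tag{5}
$$

Since $\min\{1,u\}\le2(1-e^{-u})$,

$$
\int\min\{1,st^2\}\,\nu(ds)\le2f(t).\tag{6}
$$

**Proof of the upper bounds in Theorem 1.** Let $n\ge2$ and $0<\varepsilon\le1/10$ be arbitrary. Put $\theta=\varepsilon/10$ and $\lambda=\log(n/\theta)$, and define $R$ by $f(R)=\lambda$. Let

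$$
R_1=R\sqrt{\lambda/\theta},\qquad q(z)=\max\{1,|z|^2/R^2\}.
$$

*Sampling.* Set $w(s)=\min\{1,sR^2\}$ and $V=\int w\,d\nu$, so that $V\le2\lambda$ by (6). Draw $s_1,\dots,s_m$ from $w\nu/V$ and standard Gaussians $\gamma_1,\dots,\gamma_m$, all independently. Define

$$
\tilde f(z)=\frac1m\sum_{l=1}^m\frac V{w(s_l)}\Big(1-\cos\big(\sqrt{2s_l}\,\langle\gamma_l,z\rangle\big)\Big).
$$

By (5), each summand has mean $f(z)$. It lies between $0$ and $V\max\{2,\langle\gamma_l,z\rangle^2/R^2\}$, so its subexponential norm is at most $C\lambda q(z)$. Bernstein's inequality [22] gives

$$
\mathbb P\big(|\tilde f(z)-f(z)|>\theta q(z)\big)\le2\exp(-cm\theta^2/\lambda^2).\tag{7}
$$

*Uniformity.* Let $\tau=\theta^3/(100\lambda^2)$ and $h=\tau/(8p\sqrt d)$. By Jensen's inequality and (6),

$$
\mathbb E\sup_{|z|\le h}\tilde f(z)\le\int\min\{2,sdh^2\}\,\nu(ds)\le4f(h\sqrt d)\le\tau/2 .
$$

This supremum is thus at most $\tau$ with probability at least $1/2$. Also $f(h)\le\tau$.

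The grid $(h/\sqrt d)\mathbb Z^d$ has at most $(1+2\sqrt d\,R_1/h)^d$ points in the ball of radius $R_1$. Since $pR\le\lambda e^{\lambda/p}$, the logarithm of this number is at most $C(\lambda+d\log(d\lambda/\theta))$. Take

$$
m=\big\lceil C\lambda^2\theta^{-2}\big(\lambda+d\log(d\lambda/\theta)\big)\big\rceil.\tag{8}
$$

By (7) and a union bound, some realization satisfies both $\sup_{|z|\le h}\tilde f\le\tau$ and $|\tilde f-f|\le\theta q$ at all these grid points.

Given $|z|\le R_1$, round its coordinates toward zero to get a grid point $z'$ with $|z'|\le|z|$ and $|z-z'|\le h$. Both $f(z')$ and $\tilde f(z')$ are at most $2\lambda^2/\theta$. The even functions $\sqrt f$ and $\sqrt{\tilde f}$ are subadditive, because $2(1-\cos u)=|1-e^{iu}|^2$. Each of $f$ and $\tilde f$ therefore changes between $z'$ and $z$ by at most

$$
2\sqrt{2\tau\lambda^2/\theta}+\tau\le\theta/2 .
$$

Consequently $|\tilde f-f|\le2\theta q$ on the whole ball of radius $R_1$.

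*Far field.* Put $F=\tilde f+2\theta|z|^2/R^2$. For $|z|\le R$ we have $|F-f|\le4\theta$. For $R\le|z|\le R_1$ we have $F\ge f\ge\lambda$. For $|z|\ge R_1$ the quadratic term alone gives $F\ge\lambda$. Hence

$$
|e^{-F}-K|\le5\theta K+\theta/n
$$

everywhere, and (4) gives $\mathrm{err}_i\le6\theta\le\varepsilon$. Under the hypotheses of Theorem 1, $\lambda\le2L$, so (8) is the claimed bound. Larger fixed $\varepsilon$ follow by monotonicity. ∎

Theorem 2 needs a construction that is more accurate at short distances.

**Lemma 3.** *For $0<\eta\le1/10$ there is an $F$ with $m\le C\eta^{-\beta}\log^3(1/\eta)$ such that*

$$
|e^{-F(z)}-K(z)|\le C\,K(z)\min\{1,\eta(1+|z|)\}\qquad(z\in\mathbb R^d).
$$

*The constant depends only on $d$.*

*Proof.* Write (5) as $f(z)=\int(1-\cos\langle\xi,z\rangle)\,\mu(d\xi)$, where $\mu$ is absolutely continuous. Jensen's inequality and (6) give $\int\min\{1,t^2|\xi|^2\}\,d\mu\le Ct$. It follows that

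$$
\mu(|\xi|\ge T)\le C/T,\qquad\int_{|\xi|\le T}|\xi|^2\,d\mu\le CT .
$$

Restricting $\mu$ to $\eta^3\le|\xi|<\eta^{-1}$ therefore changes $f(z)$ by at most $C\eta(1+|z|)$ on the ball $|z|\le\eta^{-2}$.

Let $J=\log(1/\eta)$ and $m_0=\lceil(J/\eta)^\beta\rceil$. The retained frequencies lie in $O(J)$ dyadic shells $T\le|\xi|<2T$. Cut each shell into $O(m_0)$ cells of diameter at most $CTm_0^{-1/d}$. Subdividing, which adds $O(m_0)$ cells, we may assume that each has mass at most $1/(Tm_0)$. In total there are $m\le CJm_0$ cells, as required.

Let $w_l$ be the mass of cell $l$. Draw $\xi_l$ independently from $\mu$ conditioned on that cell, and put $\tilde f(z)=\sum_lw_l(1-\cos\langle\xi_l,z\rangle)$. Each term ranges over an interval of length at most $C|z|m_0^{-1-1/d}$. Since $m_0^{1+2/d}\ge J^2/\eta^2$, Hoeffding's inequality gives

$$
\mathbb P\big(|\tilde f(z)-\mathbb E\tilde f(z)|>C_1\eta|z|\big)\le2e^{-cC_1^2J}.
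$$

Both $\tilde f$ and its mean are $CJ$-Lipschitz. An $(\eta/J)$-net of the ball has $e^{O(J)}$ points. For large $C_1$, some realization therefore satisfies $|\tilde f-f|\le C\eta(1+|z|)$ throughout $|z|\le\eta^{-2}$.

Take $F=\tilde f+\eta^2|z|^2$. For $|z|\le\eta^{-1}$, we have $|F-f|\le C\eta(1+|z|)$, which is bounded. For $\eta^{-1}\le|z|\le\eta^{-2}$, the quadratic term absorbs the error and $F\ge f-C$. For larger $z$, we have $F\ge|z|\ge f-C$. These three estimates prove the claim. ∎

**Proof of the upper bounds in Theorem 2.** (a) Partition $\mathbb R^d$ into unit cubes. If a cube $Q$ contains $n_Q$ tokens, each of them has $Z_i\ge cn_Q$. Hence $\sum_{x_i\in Q}Z_i^{-1}\le C$. By (4) and Lemma 3,

$$
\frac1n\sum_i\mathrm{err}_i\le\frac Cn\sum_j\sum_Q\sup_{x\in Q}|e^{-F}-K|(x-x_j)\le C\sum_{u\in\mathbb Z^d}\frac{\min\{1,\eta(1+|u|)\}}{(1+|u|)^{d+1}}.
$$

The last sum is at most $C\eta\log(1/\eta)$. Choose $\eta=c\varepsilon/\log(1/\varepsilon)$.

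(b) Equation (8) gives dimension $C\varepsilon^{-2}\log^3(n/\varepsilon)$. For the other term, note that $\sum_jA_{ij}(1+|x_i-x_j|)^p=n/Z_i\le n$. Lemma 3, (4) and Jensen's inequality give

$$
\mathrm{err}_i\le C\eta\sum_jA_{ij}(1+|x_i-x_j|)\le C\eta\,n^{1/p}.
$$

Choose $\eta=c\varepsilon n^{-1/p}$. ∎

### Layers with several heads

**Proof of Theorem 3.** We may assume $H\le L$.

*Every pair is resolved by some head.* Use $n-b$ copies of $(x,0)$ and $b$ copies of $(y,1)$, where $f=f(x-y)\le L/2$. Put

$$
g_h(x,y)=\langle\phi_h(x,0),\psi_h(y,1)-\psi_h(x,0)\rangle .
$$

At a copy of $x$, the target is $\sigma(t-f)$, and

$$
o_h=u_h(x,0)+\sigma(t+g_h)\big(u_h(y,1)-u_h(x,0)\big).
$$

Compare available values $t_-\in[f-4,f-2]$ and $t_+\in[f+2,f+4]$. The target changes by at least $\tanh1>3/4$, so the output changes by at least $1/4$. On the other hand, $o_h$ changes by at most $2e^{4-|g_h+f|}$. Some head must therefore satisfy

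$$
|g_h(x,y)+f(x-y)|\le4+\log(8\Lambda).
$$

Color the ordered pair $(x,y)$ by one such head.

*A tree of tokens.* Define

$$
\Delta=4+\log(8\Lambda)+p,\qquad\log\Gamma=4\Delta(1+2\sqrt r),\qquad T=\Big\lfloor\frac L{4p\log\Gamma}\Big\rfloor .
$$

If $T=0$, the theorem follows at once. Otherwise consider the $2^T$ tokens $\mathbf e\sum_{l=1}^Tc_l\Gamma^l$ with $c_l\in\{0,1\}$. They are the leaves of a binary tree, read from the highest digit.

If two tokens first differ at digit $l$, then $1+|x-y|\in[\frac12\Gamma^l,2\Gamma^l]$. Thus $f(x-y)\le L/2$ for large $n$. If the pair has color $h$, then

$$
|g_h(x,y)+p\,l\log\Gamma|\le\Delta.\tag{9}
$$

*Selection.* For any set $S$ of at least two leaves, some node has at least $|S|/(2T)$ elements of $S$ below each child. To see this, descend always to the child containing more of $S$. The $T$ discarded siblings contain all but one element, so one of them contains at least $(|S|-1)/T$.

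Start with $S$ equal to all leaves and repeat the following step. Choose such a node, let $X$ and $Y$ be the parts of $S$ below its two children, and let $h$ be the most frequent color on $X\times Y$. This color has density at least $1/H$ in some row and also in some column.

- If $h$ is being chosen for an odd-numbered time, record the point $x\in X$ of such a row as a query. Replace $S$ by the points $y\in Y$ for which $(x,y)$ has color $h$.
- Otherwise, record the point $y\in Y$ of such a column as a key. Replace $S$ by the points $x\in X$ for which $(x,y)$ has color $h$.

Each step retains at least a fraction $1/(2TH)$ of $S$, so we can make $m=\lfloor T/\log_2(2TH)\rfloor$ steps. The digits at which the splits occur strictly decrease.

Some head $h$ is chosen at least $m/H$ times. It records points $x_1,y_1,\dots,x_k,y_k$ in this order, where $k=\lfloor m/(2H)\rfloor$. Let $a_1>b_1>\dots>a_k>b_k$ be the corresponding values of $p\,l\log\Gamma$. Every recorded point lies in all the sets retained before it. Hence (9) gives

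$$
|g_h(x_i,y_j)+\max\{a_i,b_j\}|\le\Delta\qquad(1\le i,j\le k).
$$

*Rank.* For odd $i,j<k$, set

$$
M_{ij}=g_h(x_i,y_j)-g_h(x_{i+1},y_j)-g_h(x_i,y_{j+1})+g_h(x_{i+1},y_{j+1}).
$$

This is the inner product of a difference of queries with a difference of keys, so $\operatorname{rank}M\le r$. The same mixed difference of $\max\{a_i,b_j\}$ vanishes for $|i-j|\ge2$ and equals $a_{i+1}-b_i$ for $i=j$. Therefore

$$
|M_{ij}|\le4\Delta\quad(i\ne j),\qquad M_{ii}\ge p\log\Gamma-4\Delta\ge8\Delta\sqrt r .
$$

Normalize the diagonal and apply (1) with $N=\lfloor k/2\rfloor$. This gives $r\ge N/(1+N/(4r))$, so $N\le4r/3$. It follows that $m\le CHr$ and $T\le CHr\log L$. Since $L<4p(T+1)\log\Gamma$, we conclude that $L\le C_dHr^{3/2}\log(2\Lambda)\log L$. ∎

### Untied projections

**Proof of Proposition 4.** Fix $\varepsilon<\varepsilon'<1/4$ and an arbitrary $N$. For $u_1,\dots,u_N,x_0\in\mathbb R^d$ and $a>0$, define

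$$
x_i=x_0+W_Q^{-1}u_i,\qquad y_j=W_K^{-1}(W_Qx_0+u_j),\qquad y_j'=y_j+aW_K^{-1}\mathbf e .
$$

Consider the context consisting of $y_j$, $y_j'$ and $n-2$ copies of $x_i$. The query of $x_i$ is at distances $|u_i-u_j|$, $|u_i-u_j-a\mathbf e|$ and $|(W_Q-W_K)x_i|$ from the three kinds of key.

Choose $a$ large, then the $u_i$ very far apart, and finally $x_0$ far out along a direction outside $\ker(W_Q-W_K)$. The FNA row of $x_i$ is then within $\varepsilon'-\varepsilon$ in total variation of the point mass on $y_j$ when $i=j$. When $i\ne j$, it is equally close to the uniform distribution on $\{y_j,y_j'\}$.

For a head with error at most $\varepsilon$, the matrix $M_{ij}=\langle\phi(x_i),\psi(y_j)-\psi(y_j')\rangle$ therefore satisfies

$$
M_{ii}\ge\log\frac{1-\varepsilon'}{\varepsilon'}>\log3,\qquad|M_{ij}|\le\log\frac{1+2\varepsilon'}{1-2\varepsilon'}<\log3\quad(i\ne j).
$$

After normalizing the diagonal, the other entries have modulus at most some $\delta\in(0,1)$ independent of $N$. Fix $k$ with $\delta^k<1/4$. The $k$th entrywise power has rank at most $r^k$. By Alon's theorem, its rank tends to infinity with $N$, a contradiction. ∎

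### Reproducing local attention with FNA

**Proof of Proposition 5.** Write $p'=d'+\alpha$ and $\rho(x,y)=1+|\phi(x)-\psi(y)|$.

*Lower bound.* The proof of Lemma 1(a) uses only the form of the weights in (2). It applies here and gives

$$
\Big|\,p'\log\frac{\rho(x,y)}{\rho(x,x)}-|x-y|^2\Big|\le1\qquad\text{for }|x-y|^2\le L .
$$

Choose $x,w$ with $|x-w|^2=L/4$, labeled so that $\rho(w,w)\le\rho(x,x)$, and put $y=2w-x$. The triangle inequality gives $\rho(x,y)\le\rho(x,w)+\rho(w,w)+\rho(w,y)$. Hence

$$
e^{(L-1)/p'}\le3e^{(L/4+1)/p'},
$$

so $p'\ge(3L/4-2)/\log3$.

*Upper bound.* Let $\chi\ge0$ be a smooth radial cutoff, equal to one on the unit ball and supported in the ball of radius $2$. Let $U\ge0$ be the periodic extension from $[-\pi,\pi]^d$ of

$$
\chi(w)\big(e^{\theta|w|^2}-1-\theta|w|^2\big).
$$

Its Fourier coefficients have absolute sum $O(\theta^2)$. Fix $\theta>0$ so that this sum is at most one. Let $\tilde U$ retain the $O(L)$ frequencies with all coordinates at most $L^{1/d}$ in modulus. Since $U$ is smooth, $\|U-\tilde U\|_\infty=O(L^{-2})$.

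Take $d'=\lceil C_1L\rceil$ and define

$$
G(z)=1+\theta|w|^2+\tilde U(w),\qquad w=z\sqrt{2/(\theta p')} .
$$

Apply the identity

$$
|c|+c\cos(u-v)=\tfrac{|c|}2\,\big|e^{iu}+\operatorname{sgn}(c)\,e^{iv}\big|^2
$$

to each Fourier term, and use one offset coordinate for the remaining nonnegative constant. This writes $G(x-y)=|\phi(x)-\psi(y)|^2$ with $O(L)$ real coordinates. For large $C_1$ these fit in $\mathbb R^{d'}$.

For $|w|\le1$, we have $G^{-p'/2}=e^{-|z|^2}(1+O(1/L))$. For $|w|\ge1$ and large $n$, we have $G\ge1+\theta/2$. Both $G^{-p'/2}$ and $e^{-|z|^2}$ are then at most $n^{-2}$ if $C_1$ is large.

Finally, multiply $\phi$ and $\psi$ by a large constant. Since $G\ge1/2$, the FNA scores become proportional to $G^{-p'/2}$ up to an arbitrarily small uniform relative error. The estimate behind (4) bounds every row error by $O(1/L)$, which is below $\varepsilon$ for large $n$. ∎

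## References

1. A. Vaswani et al. Attention is all you need. *NeurIPS* (2017).
2. S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML* (2020).
3. V. Likhosherstov, K. Choromanski and A. Weller. On the expressive power of self-attention matrices. arXiv:2106.03764.
4. C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS* (2023).
5. N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.
6. H. Kim, G. Papamakarios and A. Mnih. The Lipschitz constant of self-attention. *ICML* (2021).
7. C. K. Qu, A. Ly and P. Gong. Fractional neural attention for efficient multiscale sequence processing. arXiv:2511.10208.
8. V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.
9. Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.
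10. M. Udell and A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.* **1** (2019).
11. S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.
12. A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS* (2007).
13. T.-C. Chi, T.-H. Fan, A. Rudnicky and P. Ramadge. Dissecting transformer length extrapolation via the lens of receptive field analysis. *ACL* (2023).
14. Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory* **85** (1996).
15. J. Klusowski and A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory* **64** (2018).
16. V. Temlyakov. *Multivariate Approximation*. Cambridge University Press (2018).
17. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* **18** (2009).
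18. S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
19. W. Hodges. Encoding orders and trees in binary relations. *Mathematika* **28** (1981).
20. R. DeVore and G. Lorentz. *Constructive Approximation*. Springer (1993).
21. R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*. De Gruyter (2012).
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).
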